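# H-theorem for the hybrid entropy and the connectivity it requires

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which master equations with uniform equilibrium never decrease the hybrid entropy $\mathcal D_q$ of Jizba and Arimitsu. For Rényi's and Tsallis's entropies all such equations have this property. For $\mathcal D_q$ with fixed $q>1$ we show that the transition graph must be an expander. For generators close in operator norm to the mean-field one we find a sharp criterion: a logarithmically weighted profile of escape rates has to stay below $4$. For an arbitrary generator with exit rates at most one, the same profile gives, to leading order when it is large, the rate of uniform scattering needed to restore monotonicity. We then determine the least maximal degree of an irreducible symmetric master equation on $n$ states that obeys the H-theorem. It is asymptotic to $(\frac14\ln n)^{\max\{q,\,q/(q-1)\}}$ for $q\neq2$ and to $\frac14\ln^2 n$ for $q=2$. On Erdős–Rényi graphs with equal rates and $3/2<q<3$, the threshold mean degree is $\frac{128}{729}\ln^3 n$.

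*Keywords:* Hybrid entropy; Aczél–Daróczy entropy; H-theorem; Master equation; Expander graphs

## 1. Introduction

Since Boltzmann, an entropy has been expected to increase during the approach to equilibrium. For a Markov process on finitely many states with uniform equilibrium this is usually automatic. The evolution matrices are doubly stochastic, so every Schur-concave functional increases (see [1,2]). The argument covers the entropies of Shannon, Rényi and Tsallis–Havrda–Charvát (THC). For them the second law puts no restriction on the transition rates.

Jizba and Arimitsu [3,4] combined the axiomatics of Rényi and THC and arrived at the *hybrid entropy* $\mathcal D_q$, a $q$-deformation of the Aczél–Daróczy entropy [5]. They expressed its maximizers through the Lambert W-function and proposed it as a basis for statistical thermodynamics on a par with THC entropy. Later work has kept to static properties. Jizba and Korbel [6] studied maximizers and concavity. Ilić and Stanković [7] showed that the original composition axiom can fail for dependent experiments and supplied different axioms.

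The dynamical question seems not to have been raised. It would be settled by the statement in [8, Sec. 2.3] that $\mathcal D_q$ is Schur-concave for $q\ge1/2$, but that statement does not hold for a general number of states. The dependence of maximality and majorization properties of the Aczél–Daróczy entropy on the number of states goes back to Stolarsky [9] and Clausing [10]. A failure of Schur-concavity, however, tells us only that *some* master equation lowers $\mathcal D_q$. Our aim is to find those that never do.

The answer turns out to be geometric. The hybrid entropy can decrease when a concentrated population decays more slowly than a dilute one, because the escort weight then shifts towards the large probabilities. The effect is amplified by the logarithm of the ratio of the two volumes. An H-theorem therefore requires that small sets be almost unable to retain probability, and we determine by how much.

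The paper is arranged as follows. Section 2 derives the entropy production, and Section 3 states the results. Section 4 collects basic estimates and shows that expansion is necessary. Section 5 proves the sharp criterion by treating the "high-entropy" and "low-entropy" regimes separately. Section 6 applies it to sparse graphs, and Section 7 contains concluding remarks.

## 2. Hybrid entropy — dynamical viewpoint

For $\mathcal P=\{p_1,\dots,p_n\}$ let $\varrho_k=p_k^q/\sum_jp_j^q$ be the escort distribution. Then

$$
\mathcal D_q=\frac{e^{(1-q)\mathcal A_q}-1}{1-q},\qquad \mathcal A_q=-\sum_k\varrho_k\ln p_k . \tag{1}
$$

Since $\mathcal D_q$ is an increasing function of $\mathcal A_q$, it suffices to follow the latter. We consider master equations

$$
\dot p_i=(Lp)_i=\sum_jW_{ij}(p_j-p_i),\qquad \sum_jW_{ij}=\sum_jW_{ji}=w_i, \tag{2}
$$

with $W_{ij}\ge0$ and $W_{ii}=0$. The second condition says that the uniform distribution is stationary, and $w_i$ is the exit rate of state $i$. All generators below are of this form. We say that $L$ *obeys the H-theorem* if $\mathcal D_q$ is nondecreasing along every solution of (2).

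Two examples delimit the problem. First, the passage from $(4,4,1,0)/9$ to $(8,8,1,1)/18$ only equalizes two probabilities. Yet it lowers $\mathcal A_2$ from $\ln\frac94+\frac1{33}\ln4$ to $\ln\frac94+\frac1{65}\ln8$. Second, let $0<q<1$ and $\mathcal P=\{\frac12,\frac1{2n-2},\dots,\frac1{2n-2}\}$. Then

$$
\mathcal A_q=\ln2+(1-\varrho_1)\ln(n-1),\qquad \varrho_1=\big[1+(n-1)^{1-q}\big]^{-1},
$$

which exceeds $\ln n$ for large $n$. Every irreducible $L$ drives $\mathcal P$ to the uniform distribution, so none obeys the H-theorem. From now on we therefore fix $q>1$ and put

$$
\theta=1/q,\qquad \kappa=\min\{\theta,1-\theta\}.
$$

For a nonnegative vector $x$ define

$$
F_{ij}(x)=W_{ij}x_i^{1-\theta}x_j^{\theta},\qquad g_i(x)=w_ix_i-\sum_jF_{ij}(x),\qquad \Gamma(x)=\sum_ig_i(x). \tag{3}
$$

The functional $\Gamma$ is homogeneous of degree one. It is nonnegative by (2) and the inequality of arithmetic and geometric means. In fact $\frac q{q-1}\Gamma(\varrho)$ is the production of Rényi's entropy.

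Let $S=S(\varrho)$ be Shannon's entropy of $\varrho$, and set $z_i=\ln\varrho_i+S$, so that $\sum_i\varrho_iz_i=0$. For positive $\mathcal P$ we have $\partial\mathcal A_q/\partial p_i=-(1+z_i)\varrho_i/p_i$ and $p_j/p_i=(\varrho_j/\varrho_i)^\theta$. Hence

$$
\frac{d\mathcal A_q}{dt}=\sigma(\varrho):=\sum_ig_i(\varrho)\,(1+z_i). \tag{4}
$$

Because $\theta<1$, the function $\sigma$ extends continuously to the closed simplex, with states of zero weight omitted from the sums. Thus $L$ obeys the H-theorem if and only if $\sigma(\varrho)\ge0$ for all distributions $\varrho$.

## 3. Criterion for the H-theorem

For nonempty sets of states $B$ and $R$ put

$$
\gamma(B)=\min\{\Gamma(\alpha):\ \alpha\text{ is a distribution on }B\},\qquad w_R=\min_{i\in R}w_i .
$$

For $q=2$ and symmetric rates, $\gamma(B)$ is the lowest Dirichlet eigenvalue of $B$, the quantity underlying the spectral profile of [11]. In general it is the slowest escape rate from $B$ in the $\ell^q$ norm. The decisive quantity is

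$$
\Lambda(L)=\max_{|R|\ge|B|}\ \big(w_R-\gamma(B)\big)\,\ln\frac{|R|}{|B|}\ \ge\ 0 . \tag{5}
$$

We call the expression being maximized the *contribution* of the pair $(B,R)$, and write $\ell=\ln(|R|/|B|)$.

Let $J$ be the matrix with all entries $1/n$, and let $L_0=J-I$ be the mean-field generator. The symbol $\|\cdot\|$ denotes the $\ell^2$ operator norm. Our results, all for fixed $q>1$, are as follows.

**(A) Expansion is necessary.** *If $n\ge3$ and $L$ obeys the H-theorem, then every set $B$ with $1\le|B|\le n/2$ satisfies*

$$
\Phi(B):=\frac1{|B|}\sum_{i\in B,\ j\notin B}W_{ij}\ \ge\ \frac1{80}\min_iw_i .
$$

**(B) Sharp criterion.** *For every $\varepsilon>0$ there is $\delta=\delta(q,\varepsilon)>0$, independent of $n$, with the following property. A generator with $\|L-L_0\|\le\delta$ obeys the H-theorem if $\Lambda(L)\le4-\varepsilon$, and violates it if $\Lambda(L)\ge4+\varepsilon$.*

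**(C) Arbitrary generators.** *Suppose all $w_i\le1$, and let $\nu(L)$ be the least $\nu\ge0$ for which $L+\nu L_0$ obeys the H-theorem. Then for every $\varepsilon>0$,*

$$
\big|\nu(L)-\tfrac14\Lambda(L)\big|\le\varepsilon\Lambda(L)+C(q,\varepsilon).
$$

**(D) Least connectivity.** *Let $d_q(n)$ be the least $d$ for which some irreducible symmetric generator on $n$ states, with at most $d$ neighbours per state and otherwise arbitrary rates, obeys the H-theorem. As $n\to\infty$,*

$$
d_q(n)\sim\Big(\frac{\ln n}4\Big)^{\max\{q,\ q/(q-1)\}}\quad(q\ne2),\qquad d_2(n)\sim\frac{\ln^2n}4 .
$$

**(E) Random graphs.** *Let $3/2<q<3$ and fix $c>0$. Put equal rates on the edges of the Erdős–Rényi graph with edge probability $c\ln^3n/n$. With probability tending to one, the H-theorem holds if $c>128/729$ and fails if $c<128/729$.*

The closeness required in (B) is only spectral. It holds for very sparse generators, such as random regular graphs of large degree, and this is how (D) and (E) are obtained.

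## 4. Basic properties of the escape rates

We list four estimates that will be used repeatedly.

**(a)** *Let $E=L-L_0$ and $\|E\|\le\delta\le1$. Then $|w_i-1+1/n|\le\delta$, the $\ell^1$ and $\ell^\infty$ operator norms of $E$ are at most $6$, and for every set $B$ and distribution $\varrho$,*

$$
\gamma(B)\ge1-\frac{|B|}n-6\delta^{2\kappa},\qquad \sum_{i,j\in B}F_{ij}(\varrho)\le\frac{|B|}n+7\delta^{2\kappa}. \tag{6}
$$

The first claim concerns the diagonal entries of $E$. It gives $w_i\le2$, and hence the bound $6$. By Riesz–Thorin interpolation, the $\ell^q$ operator norm of $E$ is at most $6\delta^{2\kappa}$. For a distribution $\alpha$ on $B$,

$$
\Gamma(\alpha)=1-\frac1n\sum_i\alpha_i^{1-\theta}\sum_j\alpha_j^\theta-\sum_{i,j}\alpha_i^{1-\theta}E_{ij}\alpha_j^\theta .
$$

Hölder's inequality bounds the two subtracted terms by $|B|/n$ and $6\delta^{2\kappa}$. The second inequality in (6) follows by applying the first to the restriction of $\varrho$ to $B$.

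**(b)** *Under the same assumption, a pair contributing more than $1$ to (5) has $\ell\ge\delta^{-2\kappa}/12$.*

Indeed, $|B|/n\le e^{-\ell}$, so by (a) the contribution is at most $(e^{-\ell}+7\delta^{2\kappa})\ell\le e^{-1}+7\delta^{2\kappa}\ell$.

**(c)** *Let $K$ be a symmetric matrix with nonnegative entries, row sums at most $r$ (where $r\ge1$), and $\|K-J\|\le\lambda$. For a distribution $\alpha$ on $B$,*

$$
\sum_{i,j}K_{ij}\alpha_i^{1-\theta}\alpha_j^\theta\le r\big[f(\lambda)+f(|B|/n)\big],\qquad f(\mu)=\Big(\frac\mu2\Big)^{2\kappa}+\frac\mu2 . \tag{7}
$$

To see this, let $a_{ij}$ be the larger and $b_{ij}$ the smaller of $\alpha_i,\alpha_j$. By symmetry the left side equals

$$
\frac12\sum_{i,j} K_{ij}\big(a_{ij}^{1-\kappa}b_{ij}^\kappa+a_{ij}^\kappa b_{ij}^{1-\kappa}\big).
$$

We have $\sum K_{ij}a_{ij}\le2r$ and $\sum K_{ij}\sqrt{a_{ij}b_{ij}}\le\mu:=\lambda+|B|/n$. By Hölder's inequality the first half of the displayed sum is at most $r^{1-2\kappa}(\mu/2)^{2\kappa}$. The second half is at most $\mu/2$. It remains to note that $f$ is subadditive.

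**(d)** *Let $Y=\ln n-S(\varrho)$ be the entropy deficit. The entropy production $\sigma_0$ of $L_0$ satisfies*

$$
\sigma_0(\varrho)\ge1-e^{-\theta Y}\ge0 . \tag{8}
$$

Put $h=n\varrho$ and let $\langle\cdot\rangle$ be the uniform average over states. For any generator, (4) reads

$$
\sigma=-\big\langle h^{1-\theta}(1+\ln h-Y)\,Lh^\theta\big\rangle . \tag{9}
$$

The function $\psi(s)=\ln\langle h^s\rangle$ is convex and nonpositive on $(0,1]$, with $\psi(1)=0$ and $\psi'(1)=Y$. With $t=Y-\psi'(1-\theta)\ge0$, formula (9) gives

$$
1-\sigma_0=e^{\psi(\theta)+\psi(1-\theta)}(1-t)\le e^{\psi(1-\theta)-t}\le e^{-\theta\psi'(1-\theta)-\theta t}=e^{-\theta Y}.
$$

### 4.1. Necessity of expansion

We now prove (A). Choose $T$ at random among the subsets of the complement of $B$ that have half its size, rounded up. Given $i\in T$, any other state lies in $T$ with probability at most $1/2$. For the uniform distribution $\beta$ on $T$ we have

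$$
\Gamma(\beta)=\frac1{|T|}\sum_{i\in T,\ j\notin T}W_{ij}. \tag{10}
$$

Some choice of $T$ therefore has $\Gamma(\beta)\ge\frac12\min_i w_i$.

Let $\varrho$ spread the mass $1-m$ uniformly over $B$ and the mass $m=1/20$ uniformly over $T$. Put $\Delta=\ln(19|T|/|B|)>9/4$. Then $z_i=m\Delta$ on $B$ and $z_i=-(1-m)\Delta$ on $T$. By (2), the total rates into and out of $B$ agree, and so

$$
\sum_{i\in B}g_i\le\Phi(B),\qquad \sum_{i\in T}g_i\ge m\Gamma(\beta)-\Phi(B).
$$

Substitution in (4) yields

$$
0\le\sigma\le\Phi(B)\Delta-m\Gamma(\beta)\big[(1-m)\Delta-1\big].
$$

Thus $\Phi(B)\ge\frac1{40}\big(\frac{19}{20}-\frac49\big)\min_iw_i$, which implies (A).

The constant does not depend on $q$. As an illustration, take $N\ge2$ spins with all exit rates equal to one, and suppose that each jump flips at most $k$ spins. The values of $\Phi$ on the $N$ sets "spin $s$ is up" add up to at most $k$. An H-theorem for any $q>1$ then forces $k\ge N/80$.

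## 5. Entropy production and the threshold $\Lambda=4$

Let $\|L-L_0\|\le\delta\le1$. We first show that $\sigma\ge0$ when $\Lambda\le4-\varepsilon$ and $\delta$ is small. In Section 5.1 we find $M=M(q,\varepsilon)$ for which this holds whenever $Y\ge M$. In Section 5.2 we treat $Y\le M$.

### 5.1. The "low-entropy" regime

Fix $a>1$ with $a(4-\varepsilon)<4$, and assume $Y\ge M$. In this subsection $o(1)$ denotes a quantity that tends to zero as $M\to\infty$ and $\delta\to0$, uniformly in $n$, $L$ and $\varrho$. Normalization of $\varrho$ gives

$$
\#\{i:z_i\ge t\}\le e^{S-t}\le ne^{-M-t}. \tag{11}
$$

We begin by showing that

$$
\mathcal E:=\sum_{i:\,z_i>-1}\ \sum_jF_{ij}(\varrho)\big(1+|z_i-z_j|\big)=o(1). \tag{12}
$$

Fix $m>0$. The pairs with $|z_i-z_j|\le m$ lie in a set of at most $ne^{m+1-M}$ states. By (6) they contribute at most $(1+m)(e^{m+1-M}+7\delta^{2\kappa})$. For the other pairs we use

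$$
F_{ij}\le W_{ij}(\varrho_i+\varrho_j)e^{-\kappa|z_i-z_j|}.
$$

Their contribution is at most $4\sup_{u\ge m}(1+u)e^{-\kappa u}$. As $m$ is arbitrary, (12) follows.

Write $z^+=\max\{z,0\}$. Since $1+z\le z^++\mathbf 1_{z>-1}$ and $\sum_iw_i\varrho_i\ge1-e^{-M}-\delta$, we obtain from (4) and (12)

$$
\sigma\ge1-o(1)+\sum_ig_iz_i^+-\sum_{z_j<0}w_j\varrho_j|z_j| . \tag{13}
$$

We bound the first sum by a partition of unity, in the manner of IMS localization [12]. Let $b=\sqrt a$. For $k\in\mathbb Z$ let $\chi_k$ be the tent function supported on $[b^{k-1},b^{k+1}]$ with peak value $\chi_k(b^k)=b^k$. Then

$$
\sum_k\chi_k(z)=z^+,\qquad\sum_k|\chi_k(s)-\chi_k(t)|\le\frac{b+1}{b-1}\,|s-t| . \tag{14}
$$

Put $x^{(k)}_i=\varrho_i\chi_k(z_i)$. The inequality $s^{1-\theta}t^\theta\ge s-|s-t|$ for $s,t\ge0$ gives

$$
\Gamma(x^{(k)})\le\sum_ig_i\,\chi_k(z_i)+\sum_{i:\,z_i>0}\sum_jF_{ij}\,|\chi_k(z_i)-\chi_k(z_j)| .
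$$

For $z_i>0$ let $B_i=\{j:z_j\ge z_i/a\}$. Whenever $x_i^{(k)}>0$, the vector $x^{(k)}$ is supported in $B_i$. By homogeneity, $\Gamma(x^{(k)})\ge\sum_{z_i>0}\gamma(B_i)x^{(k)}_i$. Summing over $k$ and using (12) and (14), we find

$$
\sum_ig_iz_i^+\ge\sum_{z_i>0}\gamma(B_i)\varrho_iz_i-o(1). \tag{15}
$$

Next, number the states so that $w_1\ge\dots\ge w_n$. Call a state $j$ with $z_j<0$ *exceptional* if $j<e^{S+|z_j|/a}$. There are fewer than $e^{S+(k+1)/a}$ exceptional states with $k\le|z_j|<k+1$, and each has weight at most $e^{-S-k}$. Hence

$$
\sum_{j\ \rm exceptional}\varrho_j|z_j|\le\sum_{k\ge0}(k+1)e^{(k+1)/a-k}<\infty, \tag{16}
$$

with a bound depending only on $a$.

Let $z_i>0>z_j$. By (6) and (11) we always have $w_j-\gamma(B_i)\le e^{-M}+7\delta^{2\kappa}$. If $j$ is not exceptional, we can apply (5) with $B=B_i$ and $R=\{1,\dots,j\}$. By (11) this pair has $\ell\ge(z_i+|z_j|)/a$, so

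$$
w_j-\gamma(B_i)\le\frac{a\Lambda}{z_i+|z_j|} . \tag{17}
$$

Set $Z=\sum_{z_i>0}\varrho_iz_i=\sum_{z_j<0}\varrho_j|z_j|$. If $Z=0$, the sums in (13) vanish. Otherwise we use (16), (17) and $st/(s+t)\le(s+t)/4$ to get

$$
\begin{aligned}
\sum_{z_j<0}w_j\varrho_j|z_j|-\sum_{z_i>0}\gamma(B_i)\varrho_iz_i
&=\frac1Z\sum_{z_i>0>z_j}\varrho_i\varrho_j\,z_i|z_j|\,\big(w_j-\gamma(B_i)\big)\\
&\le\frac{a\Lambda}{4Z}\sum_{z_i>0>z_j}\varrho_i\varrho_j\,(z_i+|z_j|)+o(1)\\
&\le\frac{a\Lambda}4+o(1).
\end{aligned}
$$

Together with (13) and (15), this gives $\sigma\ge1-a\Lambda/4-o(1)$. The right side is positive once $M$ is large and $\delta$ is small.

### 5.2. The "high-entropy" regime

Now $M$ is fixed and $Y\le M$. Here the constants $C$ may depend on $q$ and $M$. The matrix $E=L-L_0$ and its transpose annihilate constants, so (9) gives

$$
\sigma-\sigma_0=-\langle u\,Ev\rangle,\qquad u=h^{1-\theta}(1+\ln h-Y)-(1-Y),\qquad v=h^\theta-1 .
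$$

Let $\varphi=h\ln h-h+1\ge0$, whose average is $Y$. Split the states into the layers $I_0=\{h<e\}$ and $I_k=\{e^k\le h<e^{k+1}\}$ for $k\ge1$. Let $u_k,v_k$ be the restrictions of $u,v$ to $I_k$, and put $Y_k=\langle\varphi\mathbf 1_{I_k}\rangle$.

On $I_0$ we have $|u|,|v|\le C|h-1|\le C\sqrt\varphi$. On $I_k$ with $k\ge1$ we have $\varphi\ge(k+1)e^k/C$. It follows that, for all $k\ge0$,

$$
\begin{aligned}
|u_k|&\le C(k+1)e^{(1-\theta)k}, & \langle u_k^2\rangle&\le C(k+1)e^{(1-2\theta)k}Y_k,\\
|v_k|&\le Ce^{\theta k}, & \langle v_k^2\rangle&\le C(k+1)^{-1}e^{(2\theta-1)k}Y_k .
\end{aligned}
$$

For $k\ge1$ we also have

$$
\langle|u_k|\rangle\le Ce^{-\theta k}Y_k,\qquad\langle|v_k|\rangle\le C(k+1)^{-1}e^{-(1-\theta)k}Y_k .
$$

We estimate $\langle u_kEv_m\rangle$ in two ways. One uses $\|E\|\le\delta$ and the mean squares. The other, available for $k\ne m$, uses the $\ell^1$ and $\ell^\infty$ bounds of (a), with the mean modulus on the higher layer and the maximum on the lower one. The outcome is

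$$
|\langle u_kEv_m\rangle|\le C\,(Y_k+Y_m)\min\big\{\delta e^{|k-m|},\,e^{-\kappa|k-m|}\big\}.
$$

Summation gives

$$
|\sigma-\sigma_0|\le CY\sum_{r\ge0}\min\{\delta e^r,e^{-\kappa r}\}.
$$

The series tends to zero with $\delta$, by dominated convergence. On the other hand, (8) gives $\sigma_0\ge Y(1-e^{-\theta M})/M$. Hence $\sigma\ge0$ for small $\delta$, and the first half of (B) is proved.

### 5.3. Two-population states

For the converse we need a bound that is valid for all generators, whether or not they are close to $L_0$.

*There are $C,\eta_0>0$, depending only on $q$, with the following property. Suppose $L$ obeys the H-theorem and $0<\eta\le\eta_0$. If $w_i\ge1$ on $R$, $w_i\le1+\eta$ on $B$, and $\ell=\ln(|R|/|B|)\ge1/\eta$, then*

$$
\big(1-\gamma(B)\big)\,\ell\le4+C\sqrt\eta . \tag{18}
$$

Put $y=1-\gamma(B)\le1$. We may assume $y>0$ and $\eta_0\le 1$. We shall test (4) on an equal mixture of a concentrated population $\alpha$ and a dilute population $\beta$.

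Let $\alpha$ be a distribution attaining $\gamma(B)$. The function $s\mapsto\Gamma(\alpha^s)-\gamma(B)\sum_i\alpha_i^s$ is nonnegative and vanishes at $s=1$. Its derivative there is zero, which amounts to

$$
\sigma(\alpha)=\gamma(B)+\theta\sum_{i,j}F_{ij}(\alpha)\ln\frac{\alpha_j}{\alpha_i}.
$$

We have $\sum F_{ij}(\alpha)=\sum w_i\alpha_i-\gamma(B)\le y+\eta$ and $\sum W_{ij}\alpha_j\le2$. The inequality $\ln t\le\frac2{1-\theta}t^{(1-\theta)/2}$ and the Cauchy–Schwarz inequality then give

$$
\sigma(\alpha)\le1+C\sqrt{y+\eta}. \tag{19}
$$

Next choose a random set $T\subset R\setminus B$ of size $\lceil|R|/\ell^2\rceil$. For large $\ell$, given $i\in T$, any other state lies in $T$ with probability at most $3\ell^{-2}$. By (10) we may fix $T$ so that its uniform distribution $\beta$ satisfies $\Gamma(\beta)\ge1-3\ell^{-2}$. Put

$$
\varrho=\tfrac12(\alpha+\beta),\qquad r=\frac{|B|}{|T|}\le\ell^2e^{-\ell},\qquad\Delta=\ln|T|-S(\alpha)\ge\ell-2\ln\ell .
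$$

For this $\varrho$ we have $z_i=-\Delta/2$ on $T$. On the support of $\alpha$,

$$
z_i=\ln\alpha_i+S(\alpha)+\Delta/2=\ln s_i-\Delta/2,\qquad s_i=|T|\alpha_i .
$$

Therefore

$$
2\sigma(\varrho)=\sigma(\alpha)+(1-y)\frac\Delta2+\Gamma(\beta)\Big(1-\frac\Delta2\Big)+X, \tag{20}
$$

where $X$ collects the transitions between the two populations:

$$
X=-\sum_{i\in B,\,j\in T}W_{ij}\alpha_i^{1-\theta}\beta_j^\theta(1+z_i)-\sum_{i\in T,\,j\in B}W_{ij}\beta_i^{1-\theta}\alpha_j^\theta(1+z_i).
$$

The total rate into or out of a state of $B$ is at most $2$. Hölder's inequality and the boundedness of $s^{1-\theta}\ln(1/s)$ from above give

$$
X\le\frac2{|T|}\sum_{i\in B}s_i^{1-\theta}\Big(\frac\Delta2+\ln^+\frac1{s_i}\Big)+\Delta r^{1-\theta}
\le\Delta r^\theta+Cr+\Delta r^{1-\theta}\le\Delta\ell^{-2}
$$

for large $\ell$. Inserting these bounds and $\sigma(\varrho)\ge0$ into (20), we arrive at

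$$
\Delta\,(y-5\ell^{-2})\le4+C\sqrt{y+\eta}.
$$

Since $y\le1$ and $\Delta\ge\ell-2\ln\ell$, this first shows that $y=O(1/\ell)=O(\eta)$. Using it a second time gives (18).

We can now complete (B). Suppose that $\|L-L_0\|\le\delta$, that $\Lambda\ge4+\varepsilon$, and that the H-theorem holds. Take a pair attaining (5). As $\delta\to0$, property (b) forces $\ell\to\infty$. Since $n\ge e^\ell$, property (a) then forces all exit rates to tend to one. Applying (18) to $L/w_R$ gives $\Lambda\le4+o(1)$, a contradiction for small $\delta$.

### 5.4. Restoring the H-theorem by uniform scattering

To prove (C), note that $\sigma$ is linear in the generator and that $\sigma_0\ge0$. The admissible values of $\nu$ therefore form a closed, upward-closed set.

For large $\nu$ consider $L'=L_0+L/\nu$, which satisfies $\|L'-L_0\|\le2/\nu$. All exit rates of $L_0$ equal $1-1/n$. For a distribution on $B$, the functional $\Gamma$ of $L_0$ lies between $1-|B|/n$ and $1-1/n$. Hence the contribution of a pair for $L'$ exceeds $1/\nu$ times its contribution for $L$ by an amount in $[0,\ell e^{-\ell}]$. By (b),

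$$
\frac{\Lambda(L)}\nu\le\Lambda(L')\le\max\Big\{1,\ \frac{\Lambda(L)}\nu+o(1)\Big\}\qquad(\nu\to\infty),
$$

uniformly in $n$ and $L$. For each small $\varepsilon'>0$, result (B) now gives $\nu_0=\nu_0(q,\varepsilon')$ such that

$$
\frac{\Lambda(L)}{4+\varepsilon'}-\nu_0\le\nu(L)\le\frac{\Lambda(L)}{4-2\varepsilon'}+\nu_0 .
$$

This proves (C).

For example, the nearest-neighbour walk on a ring with unit exit rates has $\gamma(B)\le1/|B|$ for arcs. Thus $\Lambda\sim\ln n$ and $\nu\sim\frac14\ln n$. Since $\Lambda\le\ln n$ whenever all $w_i\le1$, this is asymptotically the worst case.

## 6. Sparse dynamics — connectivity issue

Put $\tau(d)=d^{-\theta}+d^{-(1-\theta)}$. This is asymptotic to $d^{-\kappa}$ for $q\ne2$ and equals $2d^{-1/2}$ for $q=2$. Result (D) is therefore equivalent to $\tau(d_q(n))\ln n\to4$.

### 6.1. Lower bound on the degree

Let $L$ be irreducible and symmetric, have at most $d$ neighbours per state, and obey the H-theorem. We show that $\tau(d)\ln n\le4+o(1)$. We may assume $d\le(\ln n)^{1/\kappa}$, since otherwise $\tau(d)\ln n\le2$.

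Let $k=\lfloor\sqrt{\ln n}\rfloor$. A ball of radius $k$ has at most $N=(d+1)^k=n^{o(1)}$ states. Let $R$ consist of the $\lfloor n/(2N)\rfloor$ states with the largest exit rates, and rescale time so that $w_R=1$. At most $n/2$ states lie within distance $k$ of $R$, so some ball $B$ of radius $k$ misses $R$. Then $w_i\le1$ on $B$, and (18) gives

$$
y:=1-\gamma(B)\le\frac{4+o(1)}{\ln n}. \tag{21}
$$

Every distribution $\alpha$ on $B$ satisfies $\sum F_{ij}(\alpha)\le y$. Distributions on one or two states show that $w_i\ge1-y$ and $W_{ij}\le y$ for $i,j\in B$.

We construct a test distribution by a weighted form of the Alon–Boppana argument [13]. Start a non-backtracking walk at the centre of $B$. From state $i$ it moves to a neighbour $j$ other than the preceding state, with probability $t_j$ proportional to $W_{ij}$. The normalizing sum is at least $1-2y$, so $W_{ij}\ge(1-2y)t_j$ during the first $k$ steps. Let $\pi(\omega)$ be the probability of a path $\omega$ of length $|\omega|\le k$, and set

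$$
\alpha_i=\frac1{k+1}\sum_{\omega\text{ ends at }i}\pi(\omega).
$$

For neighbours $i,j$, consider the pairs $(\omega,\omega')$ of paths ending at $i$ and $j$ in which one path extends the other by a single step. As backtracking is forbidden, no path occurs in two such pairs. Hölder's inequality gives

$$
\alpha_i^{1-\theta}\alpha_j^\theta\ge\frac1{k+1}\sum_{(\omega,\omega')}\pi(\omega)^{1-\theta}\pi(\omega')^\theta .
$$

Multiply by $W_{ij}$ and sum over $i,j$. Each one-step extension is counted once in each direction, so

$$
y\ge\frac{1-2y}{k+1}\sum_{|\omega|<k}\pi(\omega)\sum_j\big(t_j^{1+\theta}+t_j^{2-\theta}\big)\ge\frac k{k+1}(1-2y)\,\tau(d).
$$

The last step uses $\sum_jt_j^{1+s}\ge d^{-s}$ for $s>0$. Comparison with (21) proves the claim.

### 6.2. Optimal graphs

Let $K$ be a symmetric stochastic matrix with at most $d$ nonzero entries per row. Suppose that $d\to\infty$ and

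$$
\lambda:=\|K-J\|\le\frac{2+o(1)}{\sqrt d}. \tag{22}
$$

The generator $L=K-I$ is then irreducible, with $w_i\le1$ and $\|L-L_0\|=\lambda$. Moreover $1-\Gamma(\alpha)=\sum K_{ij}\alpha_i^{1-\theta}\alpha_j^\theta$. By (c), a pair contributes at most $f(\lambda)\ln n+\ell f(e^{-\ell})$ to (5). By (b), the last term is $o(1)$ for every pair contributing more than $1$. Since $f(\lambda)\le(1+o(1))\tau(d)$, we obtain

$$
\Lambda(L)\le\max\big\{1,\ (1+o(1))\,\tau(d)\ln n+o(1)\big\}.
$$

By (B), the H-theorem holds for large $n$ whenever $\limsup\tau(d)\ln n<4$.

It remains to exhibit such matrices for all large $n$. For even $d$, take $K=d^{-1}\sum_{s=1}^{d/2}(\Pi_s+\Pi_s^{\sf T})$, where the $\Pi_s$ are independent uniform permutation matrices. Chen, Garza-Vargas, Tropp and van Handel [14, Corollary 3.5] proved that $\|K-J\|=(1+o(1))\,2\sqrt{d-1}/d$ with probability tending to one, for any dependence of $d\ge4$ on $n$. Thus (22) holds, and (D) is proved.

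Non-bipartite Ramanujan graphs satisfy (22) by definition. They therefore attain the threshold as well, for each fixed $q>1$.

### 6.3. Fluctuating exit rates

We turn to (E). Let $d=c\ln^3n$, and rescale time so that $W_{ij}=1/d$ on the edges. All statements below hold with probability tending to one.

For mean degree $d\ge\ln n$, the adjacency matrix differs from its expectation by $O(\sqrt d)$ in norm [15, Theorem 5.2]. Hence $\lambda:=\|W-J\|=O(d^{-1/2})$.

Put $\zeta=\sqrt{2\ln n/d}$. For fixed $s>0$, the standard moderate-deviation estimate for the binomial law gives

$$
\mathbb P\big(\pm(w_i-1)\ge s\zeta\big)=n^{-s^2+o(1)}.
$$

The number of states with such a deviation is therefore $n^{1-s^2+o(1)}$ for $s<1$, and zero for $s>1$. The upper bounds follow from Markov's inequality. For the lower bounds, fix $\lfloor n/\ln^4n\rfloor$ vertices and count only the edges leaving this set. These counts are independent binomials with the same tail exponents. The omitted edges number at most $\ln n=o(d\zeta)$ at each vertex.

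In particular $\|L-L_0\|\to0$. Order the states by decreasing exit rate. Then $w_n=1-(1+o(1))\zeta$, and a finite grid of values of $s$ gives

$$
\Lambda_*:=\max_m\,(w_m-w_n)\ln m=\Big[\max_{0\le s\le1}(1+s)(1-s^2)+o(1)\Big]\zeta\ln n=\frac{32}{27}\sqrt{\frac2c}+o(1).
$$

Choosing $B=\{n\}$ in (5) shows that $\Lambda\ge\Lambda_*$. Conversely, (c) applied to $K=W$ gives $\gamma(B)\ge w_n-2f(\lambda)-2f(e^{-\ell})$. The restriction $3/2<q<3$ means that $\kappa>1/3$, so $f(\lambda)\ln n\to0$. By (b) we conclude that $\Lambda\le\max\{1,\Lambda_*+o(1)\}$.

Finally, $\frac{32}{27}\sqrt{2/c}=4$ exactly at $c=128/729$, and (E) follows from (B).

## 7. Conclusions

For $q>1$ the second law for the hybrid entropy is a condition on the dynamics. It excludes large lattices with short-range hopping and large spin systems with local updates and equal exit rates. It does not require all-to-all transitions: a polylogarithmic number of channels per state suffices, and Ramanujan graphs are asymptotically optimal. The order $q=2$ needs the fewest channels. At that order, the fluctuating exit rates of an Erdős–Rényi graph raise the threshold from order $\ln^2n$ to order $\ln^3n$.

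Some cases remain undecided. Criterion (B) says nothing in the critical window around $\Lambda=4$. For generators far from $L_0$ we have the necessary conditions (A) and (18) and the asymptotic formula (C), but no exact criterion. Apart from (A), our constants are not uniform as $q\to1$ or $q\to\infty$. We have also treated only uniform equilibrium. It would be natural to ask next which master equations relax monotonically to the Lambert-type maximizers of [4].
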